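# SHARP BOUNDS FOR THE AUTOMATICALLY TUNED NUMBER OF INNER ITERATIONS FOR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of NR-SOR inner iterations for preconditioning GMRES can be tuned by running Gauss–Seidel sweeps from zero until the relative change of the iterate, in the maximum norm, is at most $\eta$. The worst case of this number is determined. For matrices with $n$ columns, at most $q$ nonzero elements per row, $2\le q\le n$, and column norms within a factor $\rho$, and for $\eta\le1/3$, it is of exact order $q\ln(n\rho^2)/\eta$. No assumption on the rank or the condition number is needed. The leading constant is $1/(2\pi)$ when $\eta\to0$, $q\to\infty$, and $\ln q/\ln n\to0$. For a standard Gaussian right-hand side, the expected number is $O(q/\eta)$ in any norm and for any column scaling, which is sharp for large $q$ and small $\eta$. Upper bounds for related stationary iterations are also given.

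**Key words.** least squares problems, inner-outer iteration, parameter tuning, stopping criterion, SOR method, Kaczmarz's method, Bernstein's inequality

**AMS subject classifications.** 65F08, 65F10, 65F20, 65F50

## 1. Introduction.

Let a sparse least squares problem

$$\min_{x\in\mathbf R^n}\|b-Ax\|_2 \tag{1.1}$$

be given, where $A\in\mathbf R^{m\times n}$ has arbitrary rank and no zero columns. Morikuni and Hayami [14] precondition GMRES for (1.1) by several sweeps of NR-SOR, which is the SOR method for $A^TAx=A^Tb$. They choose the number of sweeps by a trial run [14, section 4.3]. NR-SOR is started from $x^{(0)}=0$, for instance with the relaxation parameter $\omega=1$, and $n_{\rm in}$ is the smallest $k\ge0$ such that

$$\|x^{(k+1)}-x^{(k)}\|_\infty\le\eta\,\|x^{(k+1)}\|_\infty . \tag{1.2}$$

Inequality (1.2) is also a textbook stopping criterion for stationary methods [4, section 7.3].

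Table 1.1 collects the values of $n_{\rm in}$ reported for six matrices in [14, Table 4.7]. The matrices have between 858 and 33,093 columns, and the reported condition numbers range from about $10^3$ to $10^7$. Nevertheless, $\eta n_{\rm in}$ lies between 0.36 and 1.6 in all 24 runs.

TABLE 1.1. *Range of the tuned number of inner iterations in* [14].

| $\eta$ | $10^{-2}$ | $10^{-1.5}$ | $10^{-1}$ | $10^{-0.5}$ |
|---|---|---|---|---|
| $n_{\rm in}$ | 36–140 | 13–50 | 4–9 | 2–5 |

This leads us to ask how large $n_{\rm in}$ can be. The answer determines both the cost of the tuning and the cost of each application of the resulting preconditioner.

Later work on inner iterations treats rank deficiency [15], flexible variants [8], and superlinear convergence [11]. The choice of $\omega$ over a sequence of systems is studied in [9]. We know of no analysis of the stopping time of (1.2). The worst-case convergence estimates for SOR [17], [21] lead to bounds that grow with the condition number. Estimates of order $1/k$ for the increments, free of the condition number, are known under Ritt's resolvent condition [13], [16], and in particular for products of projections [1], [19], [22]. However, they measure the increment against the initial error, whereas (1.2) measures it against the current iterate, which can be arbitrarily much smaller. Moreover, the estimates for projections are stated in a Hilbert space norm.

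Let $A$ have at most $q\ge2$ nonzero elements in each row, and let the ratio of its largest to its smallest column norm be at most $\rho$. For $\omega=1$, $q\le n$, and $\eta\le1/3$, we prove that

$$\max_{A,\,b}\ n_{\rm in}\ \asymp\ \frac{q\ln(n\rho^2)}{\eta}, \tag{1.3}$$

where $\asymp$ means equality up to absolute constant factors. The ratio of the two sides tends to $1/(2\pi)$ if $\eta\to0$, $q\to\infty$, and $\ln q/\ln n\to0$. If $b$ is standard Gaussian, then the logarithm disappears and $\mathbf E\,n_{\rm in}=O(q/\eta)$ for every such $A$. This is consistent with Table 1.1, although the random right-hand sides in [14] were not Gaussian.

The upper bound in (1.3) is obtained by extending $x^{(k)}$ to an analytic function of $k$ and applying a Bernstein-type inequality where this function is large. In this way, the factor $\rho\sqrt n$ between the maximum norm and the natural norm of NR-SOR enters only through its logarithm. For the lower bound, the columns are placed on a spherical polygon, so that a sweep rotates the residual while hardly shortening it.

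Section 2 bounds the stopping time of a general stationary iteration. Section 3 applies the bound to the inner iterations of [14] and treats random right-hand sides. Section 4 constructs the worst-case problems, and section 5 concludes. Throughout, arithmetic is exact, $0<\eta<1$, and $c$ denotes a positive absolute constant whose value may change from line to line.

## 2. Framework for the stopping test.

This section deals with an arbitrary stationary iteration

$$x^{(0)}=0,\qquad x^{(k+1)}=Hx^{(k)}+d, \tag{2.1}$$

where $H\in\mathbf R^{n\times n}$ and $d\in\mathbf R^n$. Put $S_k(\mu)=1+\mu+\dots+\mu^{k-1}$. Then $x^{(k)}=S_k(H)d$ and $d^{(k)}\equiv x^{(k+1)}-x^{(k)}=H^kd$. Given a norm $\|\cdot\|$ on $\mathbf C^n$, let $n_{\rm in}$ be the smallest $k\ge0$ with $\|d^{(k)}\|\le\eta\|x^{(k+1)}\|$.

The assumption on $H$ is stated in a second norm $\|\cdot\|_0$. Let $\Delta$ be the ratio of the largest to the smallest value of $\|x\|/\|x\|_0$ over $x\neq0$. For $Q\ge1$, define

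$$\Omega_Q=\{1\}\cup\Big\{\mu\in\mathbf C:\ |1-\mu|<\Big(7+\frac Q\pi+5Q|1-\mu|^{1/2}\Big)(1-|\mu|)\Big\}.$$

We say that $H$ satisfies condition R($Q$) if its eigenvalues lie in $\Omega_Q$ and

$$\|(\mu I-H)^{-1}\|_0\le\frac{6Q^2}{|1-\mu|}\qquad\text{for all }\mu\notin\Omega_Q .$$

This is a quantitative form of Ritt's condition. It remains valid when $Q$ is increased.

### 2.1. A Bernstein-type inequality.

The following lemma is the classical interpolation proof of Bernstein's inequality [2, Chapter 11], carried out in a strip.

LEMMA 2.1. *Let $F:\mathbf C\to\mathbf C^n$ be entire. Assume that $\|F\|\le M$ on $\mathbf R$ and $\|F\|\le e^\lambda M$ on the strip $|{\rm Im}\,z|\le h$, where $\lambda\ge0$ and $h>0$. Then $\|F'\|\le(\lambda+2)M/h$ on $\mathbf R$.*

*Proof.* By translation, it suffices to bound $F'(0)$. Let $s=(\lambda+1)/h$. Integrate $F(z)/(z^2\cos sz)$ around the rectangle with sides ${\rm Im}\,z=\pm h$ and ${\rm Re}\,z=\pm\pi l/s$, and let the integer $l$ tend to infinity. The contribution of the vertical sides vanishes in the limit.

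The residue at $0$ is $F'(0)$. The residue at $t_j=(j+\frac12)\pi/s$, $j\in\mathbf Z$, has norm at most $M/(st_j^2)$, and these bounds sum to $sM$. On the horizontal sides, $|\cos sz|\ge\sinh(\lambda+1)\ge e^\lambda$. Hence,

$$\|F'(0)\|\le sM+\frac M\pi\int_{-\infty}^\infty\frac{dt}{t^2+h^2}=\frac{(\lambda+2)M}{h}.\qquad\square$$

### 2.2. Bound for the stopping time.

THEOREM 2.2. *If $H$ satisfies* R($Q$)*, then for every $d$ the iteration* (2.1) *has*

$$n_{\rm in}\le\Big(1+c\sqrt\eta+\frac c{\sqrt Q}\Big)\frac{Q}{\pi\eta}\,\ln(2Q^6\Delta).$$

*Proof.* We may assume that $Q$ is larger, and $\eta$ smaller, than suitable absolute constants. Otherwise, we increase $Q$ or decrease $\eta$ to these constants. This changes the bound by at most a constant factor, which is absorbed because $\sqrt\eta+Q^{-1/2}$ is then bounded below. Put

$$\Gamma_0=7+Q/\pi,\qquad \Lambda=\ln(Q^6\Delta),$$

and let $K$ be an integer such that $0<\tau\equiv\Gamma_0\Lambda/K\le\eta$. We shall find an index close to $K$ at which the relative increment is at most about $\tau$.

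*Step 1: a contour.* There is an absolute constant $c_0$ such that, with $\Gamma(t)=\Gamma_0(1+c_0\sqrt t)$ and $\psi(t)=t/\Gamma(t)$,

$$\mu=e^{-\delta+i\xi}\in\Omega_Q\setminus\{1\},\quad|\xi|\le\pi\quad\Longrightarrow\quad\delta>\psi(|\xi|). \tag{2.2}$$

Indeed, $\delta>0$, and we may assume $\delta\le|\xi|$. Then $|1-\mu|\le2|\xi|$ and

$$\frac{|\xi|}{\delta(1+c\xi^2)}\le\frac{\sin(|\xi|/2)}{\sinh(\delta/2)}\le\frac{|1-\mu|}{1-|\mu|}<\Gamma_0\big(1+5\pi\sqrt{2|\xi|}\big),$$

which gives (2.2). On $[0,\pi]$ we have $1/(c_1\Gamma_0)\le\psi'\le1/\Gamma_0$, where $c_1=2(1+c_0\sqrt\pi)$. Define the closed curve

$$\mu(\xi)=e^{-\delta(\xi)+i\xi},\qquad\delta(\xi)=\psi(|\xi|)-\psi(\pi/K),\qquad-\pi\le\xi\le\pi .$$

By (2.2) and $\delta(0)<0$, the set $\Omega_Q$ lies strictly inside the curve. The zeros of $S_K$ lie outside, since $\delta(\xi)>0$ for $|\xi|\ge2\pi/K$. In particular, $S_K(H)$ is nonsingular. If $x^{(K)}=0$, then $d=0$ and $n_{\rm in}=0$. Thus, we may normalize $\|x^{(K)}\|=1$.

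On the curve, $|1-\mu^K|\ge1/(cQ)$. To see this, note that ${\rm Re}\,\mu^K\le0$ if $\big|K|\xi|-\pi\big|\le\pi/2$, and that $K|\delta(\xi)|\ge\pi/(2c_1\Gamma_0)$ otherwise. Since $\delta\ge-1/K$, we also have $|S_K(\mu)|\le eK$, and therefore $|1-\mu|\ge1/(cQK)$.

Now apply Cauchy's formula to $S_k/S_K-1=(\mu^K-\mu^k)/(1-\mu^K)$. For all $k\ge0$,

$$x^{(k)}=x^{(K)}+\int_{-\pi}^{\pi}(\mu^K-\mu^k)\,g(\xi)\,d\xi,\qquad g=\frac{\mu'}{2\pi i}\,\frac{(\mu I-H)^{-1}x^{(K)}}{1-\mu^K}. \tag{2.3}$$

The above estimates, $|\mu'|\le c$, and R($Q$) give $\|g(\xi)\|\le cQ^4K\Delta$.

*Step 2: high frequencies.* Let $\xi_0=4c_1\tau$, so that $2\pi/K\le\xi_0\le\pi$. Denote by $t_k$ the part of the integral in (2.3) over $|\xi|>\xi_0$. In this range, $\delta(\xi)\ge|\xi|/(2c_1\Gamma_0)$ and $|1-\mu|\le2|\xi|$. Hence, $|\mu|^k\le e^{-\Lambda|\xi|/\xi_0}$ for $k\ge K/2$. Integrating, and using $K\xi_0/\Lambda\le cQ$ and $e^\Lambda=Q^6\Delta$, we obtain

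$$\|t_k\|\le c/Q,\qquad\|t_{k+1}-t_k\|\le c\tau/Q\qquad(k\ge K/2). \tag{2.4}$$

*Step 3: low frequencies.* With $\mu^z=e^{(-\delta(\xi)+i\xi)z}$, the function

$$f(z)=x^{(K)}+\int_{-\xi_0}^{\xi_0}(\mu^K-\mu^z)\,g(\xi)\,d\xi$$

is entire, and $x^{(k)}=f(k)+t_k$. Let $h=K/\Gamma(\xi_0)$, and write $z=K(1+u)+iy$ with $u\in\mathbf R$ and $|y|\le h$. For $|\xi|\le\xi_0$, we have

$$|\xi|h\le K\psi(|\xi|),\qquad K\psi(\pi/K)\le1,\qquad K|\delta(\xi)|\le K\xi_0/\Gamma_0=4c_1\Lambda .$$

Therefore $|\mu^z|\le e^{1+4c_1\Lambda|u|}$, and

$$\|f(z)\|\le cQ^5\Delta\Lambda\,e^{4c_1\Lambda|u|}=\frac{c\Lambda}{Q}\,e^{\Lambda+4c_1\Lambda|u|}.$$

Let $W(z)=\exp(-Q\Lambda(z/K-1)^2)$ and $F=Wf$. On the strip, $\ln|W|\le-Q\Lambda u^2+\pi^2\Lambda/Q$. Applying $t\le e^{e^2t-2}$ to $t=c\Lambda/Q$ gives

$$\ln\|F(z)\|\le\Lambda\big(1+c/Q+4c_1|u|-Qu^2\big)-2. \tag{2.5}$$

Since $4c_1|u|-Qu^2\le4c_1^2/Q$, the right-hand side is at most $\Lambda(1+c/Q)-2$. Let $M=\sup_{\mathbf R}\|F\|$. As $M\ge\|F(K)\|=1$, Lemma 2.1 yields

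$$\sup_{\mathbf R}\|F'\|\le\tau'M,\qquad\tau'=\frac{\Lambda(1+c/Q)}h=\tau\Big(1+\frac cQ\Big)\big(1+c_0\sqrt{\xi_0}\big). \tag{2.6}$$

*Step 4: choice of the index.* Let $k$ maximize $\|F(k)\|$ over the integers. Then $\|F(k)\|\ge(1-\tau')M$ by (2.6), and $\|f(k)\|\ge\|F(k)\|\ge1$. By (2.5), $u=k/K-1$ satisfies $|u|\le c/\sqrt Q$. In particular, $k-1\ge K/2$. The ratio $w=W(k)/W(k-1)$ satisfies

$$|\ln w|\le\frac{Q\Lambda}K\Big(2|u|+\frac1K\Big)\le\frac{c\tau}{\sqrt Q}.$$

From (2.6) and the identity

$$f(k)-f(k-1)=w\,\frac{F(k)-F(k-1)}{W(k)}+(1-w)f(k),$$

we get

$$\|f(k)-f(k-1)\|\le\Big(\frac{w\tau'}{1-\tau'}+|1-w|\Big)\|f(k)\|.$$

Together with (2.4) and $\|f(k)\|\ge1$, this gives

$$\|x^{(k)}-x^{(k-1)}\|\le\tau(1+c_2\varepsilon)\|x^{(k)}\|,\qquad\varepsilon=\sqrt\eta+Q^{-1/2},$$

with an absolute constant $c_2$. Finally, take $K=\lceil(1+c_2\varepsilon)\Gamma_0\Lambda/\eta\rceil$. Then

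$$n_{\rm in}\le k-1\le(1+c/\sqrt Q)K\le(1+c\varepsilon)\frac{Q\Lambda}{\pi\eta}.\qquad\square$$

## 3. Inner-iteration methods.

We now verify condition R($Q$) for inner iterations used in [14]. All of them are started from $x^{(0)}=0$.

### 3.1. NR-SOR method.

Write $A^TA=L+D+L^T$, where $D$ is diagonal and $L$ is strictly lower triangular. For $0<\omega<2$, NR-SOR is the iteration (2.1) with

$$E=D/\omega+L,\qquad H=I-E^{-1}A^TA,\qquad d=E^{-1}A^Tb .$$

Put

$$p=\frac{\omega}{2-\omega},\qquad Q=\max\{1,pq\}, \tag{3.1}$$

so that $Q=q$ for $\omega=1$. Replacing $A$ by $AD^{-1/2}$ replaces $x^{(k)}$ by $D^{1/2}x^{(k)}$. Hence, we may assume $D=I$, provided that the norm in the test is changed accordingly.

The main term in the next lemma comes from the isoperimetric inequality for polygons [20].

LEMMA 3.1. *Let $D=I$. For a unit vector $u\in\mathbf C^n$, put $\alpha=\|Au\|_2^2$ and $\beta=2\,{\rm Im}(u^*Lu)$. Then*

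$$\|L\|_2\le q-1,\qquad\alpha\le q,\qquad|\beta|\le q/\pi+2\sqrt{q\alpha}.$$

*Proof.* For the $i$th row, let $z_i\in\mathbf C^q$ list the numbers $a_{ij}u_j$ with $a_{ij}\ne0$ in the order of $j$, padded with zeros. The map $V:u\mapsto(z_1,\dots,z_m)$ is an isometry. We have $L=V^*(I\otimes U)V$, where $U$ is the strictly lower triangular $q\times q$ matrix of ones. This gives $\|L\|_2\le q-1$. With $\mathbf 1$ the vector of ones, $\alpha=\sum_i|\mathbf 1^Tz_i|^2\le q$.

Let $J=U-U^T$, so that $|\beta|\le\sum_i|z_i^*Jz_i|$. The vectors $f=(\zeta^j)_{j=1}^q$ with $\zeta^q=1$, $\zeta\ne1$, form an orthogonal basis of $\mathbf 1^\perp$. Summing a geometric series gives

$$Jf\in\frac{\zeta+1}{\zeta-1}f+{\rm span}\{\mathbf 1\}.$$

Thus, the compression of $J$ to $\mathbf 1^\perp$ has norm $\cot(\pi/q)\le q/\pi$. Moreover, $\mathbf 1^TJ\mathbf 1=0$ and $\|J\mathbf 1\|_2\le q^{3/2}$. Splitting $z$ along $\mathbf 1$ and $\mathbf 1^\perp$, we obtain

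$$|z^*Jz|\le\frac q\pi\|z\|_2^2+2\sqrt q\,\|z\|_2\,|\mathbf 1^Tz|.$$

Summation over the rows and the Cauchy–Schwarz inequality complete the proof. □

For $D=I$, it follows that

$$E+E^T=A^TA+I/p,\qquad2p\|E\|_2\le1+2pq\le3Q. \tag{3.2}$$

LEMMA 3.2. *The NR-SOR iteration matrix satisfies* R($Q$) *with $Q$ from* (3.1) *and $\|x\|_0=\|D^{1/2}x\|_2$.*

*Proof.* Let $D=I$ and $\mu\ne1$. With $u,\alpha,\beta$ as in Lemma 3.1, put $s=p\alpha\in[0,Q]$ and $r=|1-\mu|$. Since $2u^*Eu=1/p+\alpha+i\beta$,

$$u^*E(\mu I-H)u=\frac{1-\mu}{2p}\,w,\qquad w=s\,\frac{1+\mu}{1-\mu}-1-ip\beta .$$

Suppose that $|w|<1/(2Q)$. Using $2\le|1+\mu|+r$, $s\le\sqrt{Qs}$, and Lemma 3.1, we find

$$\frac{2s}r\le s\Big|\frac{1+\mu}{1-\mu}\Big|+s\le g\equiv\frac32+\frac Q\pi+3\sqrt{Qs}\le5Q .$$

Hence, $s\le5Qr/2$, and so $g\le3/2+Q/\pi+5Q\sqrt r$. Taking the real part of $w$ shows that $|\mu|<1$ and

$$1-\frac1{2Q}<s\,\frac{1-|\mu|^2}{r^2}\le g\,\frac{1-|\mu|}r .$$

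Therefore $r<g(1+1/Q)(1-|\mu|)\le(g+5)(1-|\mu|)$, which implies $\mu\in\Omega_Q$.

Consequently, if $\mu\notin\Omega_Q$, then $|w|\ge1/(2Q)$ for all unit vectors $u$. Thus, $\mu I-H$ is nonsingular, and $\|(\mu I-H)^{-1}\|_2\le4pQ\|E\|_2/r\le6Q^2/r$ by (3.2). □

For this choice of $\|\cdot\|_0$, the maximum norm has $\Delta\le\rho\sqrt n$ and the 2-norm has $\Delta\le\rho$. Theorem 2.2 now gives the upper bound in (1.3).

THEOREM 3.3. *Let $0<\omega<2$. For every $A$ with at most $q$ nonzero elements per row and column norm ratio at most $\rho$, and for every $b$, NR-SOR started from zero meets* (1.2) *with*

$$n_{\rm in}\le\Big(1+c\sqrt\eta+\frac c{\sqrt Q}\Big)\frac Q{\pi\eta}\,\ln\big(2Q^6\rho\sqrt n\big).$$

*If the test uses the 2-norm, then the factor $\sqrt n$ can be omitted.*

The tuning in [14] ends by trying at most 19 values of $\omega$ with $n_{\rm in}$ sweeps each. With $\omega=1$ in the trial run and $q\le n$, the whole procedure therefore takes $O(q\ln(n\rho^2)/\eta)$ sweeps.

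### 3.2. Cimmino-NR, NR-SSOR, and NE-SOR methods.

Let $D=I$, and let $T=I-AE^{-1}A^T$ be the matrix that maps one NR-SOR residual to the next. For a unit vector $r\in\mathbf C^m$, put $u=E^{-1}A^Tr$ and $w=r^*Tr$. Then $1-w=(Eu)^*u$, and (3.2) gives $|w|^2\le\|Tr\|_2^2=1-\|u\|_2^2/p$. Hence, every point $w$ of the numerical range of $T$ satisfies

$$|1-w|\le p\|E\|_2(1-|w|^2)\le3Q(1-|w|). \tag{3.3}$$

Inclusions of this kind for products of projections are known from [6], [1], [22].

More generally, suppose that the numerical range of an iteration matrix $H$, in some inner product, satisfies $|1-w|\le\kappa(1-|w|)$ with $\kappa\ge1$. For such $w$ and $\mu\notin\Omega_{2\pi\kappa}$,

$$|1-\mu|\le\kappa(1-|\mu|)+(\kappa+1)|\mu-w|\le\tfrac12|1-\mu|+2\kappa|\mu-w|.$$

The distance from $\mu$ to the numerical range is thus at least $|1-\mu|/(4\kappa)$. Hence, $H$ satisfies R($2\pi\kappa$) in the associated norm, and we obtain the following.

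THEOREM 3.4. *Start the iterations of* [14, section 3] *from zero and use the test* (1.2)*. Then, for every $b$:*

1. *Cimmino-NR with parameter $0<\lambda\le\|AD^{-1/2}\|_2^{-2}$ has $n_{\rm in}\le c\ln(2n\rho)/\eta$.*
2. *NR-SSOR with $0<\omega<2$ has $n_{\rm in}\le c\ln(2Qn\rho)/\eta$.*
3. *If $A$ has no zero rows, NE-SOR (Kaczmarz's method) with $0<\omega<2$ has $n_{\rm in}\le cQ'\ln(2Q'n)/\eta$, where $Q'$ is* (3.1) *for $A^T$.*

*Proof.* We apply Theorem 2.2 in each case. For Cimmino-NR, $H=I-\lambda D^{-1}A^TA$ is self-adjoint for the norm $\|D^{1/2}x\|_2$, with spectrum in $[0,1]$. Thus, $\kappa=1$ and $\Delta\le\rho\sqrt n$.

For NR-SSOR, scale so that $D=I$. Then $H=I-(pEE^T)^{-1}A^TA$ is self-adjoint for the norm $\|E^Tx\|_2$. Its spectrum lies in $[0,1]$, because

$$pEE^T-A^TA=p(E-I/p)(E-I/p)^T.$$

By (3.2), $E$ has condition number at most $3Q$. Thus, $\kappa=1$ and $\Delta\le3Q\rho\sqrt n$.

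NE-SOR is invariant under scaling of the equations, and its iteration matrix is the matrix $T$ for $A^T$. By (3.3), we can take $\kappa=3Q'$ and $\Delta\le\sqrt n$. □

### 3.3. Random right-hand sides.

For Gaussian right-hand sides, the dependence on $n$, on $\rho$, and on the norm disappears. We use two published results.

- For a square matrix $T$ and a rational function $\phi$ without poles in its numerical range, $\|\phi(T)\|_2$ is at most $1+\sqrt2$ times the maximum of $|\phi|$ on that range [5]. The recent improvement of the constant to 2 [12] is not needed.
- For a nonzero centered Gaussian vector $X$, any norm, and $t>0$, we have $\mathbf P\big(\|X\|\le t(\mathbf E\|X\|^3)^{1/3}\big)\le ct$. This combines the small ball estimate of [10] with the equivalence of moments [3].

THEOREM 3.5. *Let $0<\omega<2$, let $A$ have at most $q$ nonzero elements per row, and let $b$ be standard Gaussian in $\mathbf R^m$. For any norm in the test, NR-SOR started from zero has*

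$$\mathbf E\,n_{\rm in}\le cQ/\eta .$$

*Proof.* Since the norm is arbitrary, we may assume $D=I$. Fix $K\ge1$. We have $d^{(k)}=E^{-1}A^TT^kb$ and $x^{(K)}=Bb$, where $B=E^{-1}A^TS_K(T)$. By (3.3), $S_K$ has no zero in the numerical range of $T$. Hence, $B\ne0$ and

$$d^{(k)}-d^{(k+1)}=B\phi_k(T)b,\qquad\phi_k(w)=\frac{(1-w)w^k}{S_K(w)}.$$

Let $k\ge K-1$, let $w\ne1$ lie in the numerical range, and put $t=|w|$. By (3.3) and $S_K(t)\ge Kt^{(K-1)/2}$,

$$|\phi_k(w)|\le9Q^2\frac{(1-t)^2t^{K-1}}{1-t^K}\le\frac{9Q^2}K(1-t)t^{(K-1)/2}\le\frac{18Q^2}{K^2}.$$

Therefore $\|\phi_k(T)\|_2\le44Q^2/K^2$.

If a real matrix $\Phi$ has $\|\Phi\|_2\le1$, then $b$ has the same distribution as $\Phi b+(I-\Phi\Phi^T)^{1/2}b'$, where $b'$ is an independent copy of $b$. Jensen's inequality then gives $\mathbf E\|B\Phi b\|^3\le\mathbf E\|Bb\|^3$. Put

$$\nu=(\mathbf E\|x^{(K)}\|^3)^{1/3},\qquad l=\lceil4/\eta\rceil\le5/\eta,\qquad V=\sum_{k=K-1}^{K+l-2}\|d^{(k)}-d^{(k+1)}\| .$$

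By Minkowski's inequality,

$$\big(\mathbf E(2V/\eta)^3\big)^{1/3}\le\varepsilon\nu,\qquad\varepsilon=440\Big(\frac Q{K\eta}\Big)^2. \tag{3.4}$$

Let $j$ maximize $\|x^{(j)}\|$ over $K\le j\le K+l$. Each of $d^{(K)},\dots,d^{(K+l-1)}$ is within $V$ of $d^{(j-1)}$, and their sum is $x^{(K+l)}-x^{(K)}$. Hence,

$$\|d^{(j-1)}\|\le\frac2l\|x^{(j)}\|+V\le\frac\eta2\|x^{(j)}\|+V .$$

If $n_{\rm in}\ge K+l$, then the test fails at $j-1$, so that $\|x^{(K)}\|\le\|x^{(j)}\|<2V/\eta$. The small ball estimate, (3.4), and Markov's inequality now give

$$\mathbf P(n_{\rm in}\ge K+l)\le\mathbf P\big(\|x^{(K)}\|\le\varepsilon^{3/4}\nu\big)+\mathbf P\big(2V/\eta>\varepsilon^{3/4}\nu\big)\le c\Big(\frac Q{K\eta}\Big)^{3/2}.$$

Consequently,

$$\mathbf E\,n_{\rm in}\le l+\sum_{K\ge1}\min\Big\{1,\ c\Big(\frac Q{K\eta}\Big)^{3/2}\Big\}\le\frac{cQ}{\eta}.\qquad\square$$

## 4. Worst-case problems.

In this section, $\omega=1$ and the test is (1.2). For a unit column $a_j$, the $j$th step of a sweep adds $a_j^Tr$ to $x_j$ and replaces the residual $r$ by $(I-a_ja_j^T)r$. Let $n^*(n,q,\rho,\eta)$ be the maximum of $n_{\rm in}$ over all problems with at most $n$ columns, at most $q$ nonzero elements per row, and column norm ratio at most $\rho$.

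### 4.1. Amplifying one component.

Let $A_0=[a_1,\dots,a_s]$ have unit columns, where $2\le s\le q$. We join $N$ copies of $A_0$ along their first column:

$$A_1=\Big[\frac1{\rho\sqrt N}\,\mathbf 1_N\otimes a_1,\quad I_N\otimes[a_2,\dots,a_s]\Big].$$

This matrix has $1+N(s-1)$ columns, of norm $1/\rho$ or $1$, and at most $q$ nonzero elements per row. For the right-hand side $\mathbf 1_N\otimes b_0$, the residual after each sweep consists of $N$ copies of the residual for $(A_0,b_0)$. The first component of the iterate is $\rho\sqrt N$ times that for $(A_0,b_0)$, and the other components are repeated $N$ times.

First, let $s=2$, $\eta\le1/3$, $\mu=1-2\eta$, $a_1^Ta_2=\sqrt\mu$, and $b_0=a_2$. The iterates for $(A_0,b_0)$ are $(\mu^{k-1/2},1-\mu^k)^T$ for $k\ge1$. With $N=n-1$ and $G=\rho\sqrt N$, the iterates for $A_1$ satisfy

$$\|d^{(k)}\|_\infty\ge2\eta G\mu^{k},\qquad\|x^{(k+1)}\|_\infty\le\max\{G\mu^{k},1\}\qquad(k\ge1).$$

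The test fails at $k=0$, and at every $k\ge1$ with $2G\mu^k>1$. Since $\ln(1/\mu)\le4\eta$ and $4G^2\ge n\rho^2$,

$$n^*(n,q,\rho,\eta)\ge\frac{\ln(n\rho^2)}{8\eta}\qquad(n,q\ge2). \tag{4.1}$$

To gain the factor $q$, we use a complex $\mu$. Call $(\mu,z,v)$ a *mode* of $A_0$ if $0<|\mu|<1$ and a sweep started with the complex residual $z$ produces the increment $v\in\mathbf C^s$ and ends with the residual $\mu z$.

LEMMA 4.1. *Let $(\mu,z,v)$ be a mode with $v_1\ne0$ and $|v_1|\ge\gamma|v_j|$ for $j\ge2$, where $\gamma>0$. Let $P\ge2$ be an integer, and assume $\cos(\pi/(2P))\,|1-\mu|\ge\eta$. If $PNs\le n$, then*

$$n^*(n,q,\rho,\eta)\ge\frac{\ln(\gamma\rho\sqrt N/2)}{\ln(1/|\mu|)}.$$

*Proof.* Adding a multiple of $a_1$ to $b_0$ shifts the first component of all iterates with $k\ge1$ by that multiple, and changes no other component. Hence, for $b_0(\zeta)={\rm Re}\,[\zeta((1-\mu)z-v_1a_1)]$ and $k\ge1$, the iterates for $A_0$ are

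$$x_1^{(k)}=-{\rm Re}(\zeta\mu^kv_1),\qquad x_j^{(k)}={\rm Re}\big(\zeta(1-\mu^k)v_j\big)\quad(j\ge2).$$

Take $A=I_P\otimes A_1$, with the right-hand side $\mathbf 1_N\otimes b_0(\zeta_l)$ in the $l$th block, where $\zeta_l=e^{i\pi l/P}$. Every $w\in\mathbf C$ satisfies $\max_l|{\rm Re}(\zeta_lw)|\ge\cos(\pi/(2P))|w|$. With $y_k=\rho\sqrt N|\mu|^k|v_1|$, we obtain

$$\|d^{(k)}\|_\infty\ge\eta y_k,\qquad\|x^{(k+1)}\|_\infty\le\max\{|\mu|y_k,\ 2|v_1|/\gamma\}\qquad(k\ge1).$$

Thus, the test fails as long as $y_k>2|v_1|/\gamma$. It also fails at $k=0$, since $x^{(1)}\ne0$ and $\eta<1$. □

### 4.2. Columns on a spherical polygon.

The next construction is a real analogue of the phase produced by a closed cycle of projections in optics [18].

LEMMA 4.2. *Let $a_1,\dots,a_s\in\mathbf R^3$ be the successive vertices of a convex polygon of area $0<\theta\le1$ on the unit sphere, where straight angles are allowed. Let $\epsilon_j\in(0,\pi/2)$ be the length of the side from $a_{j-1}$ to $a_j$, with $a_0=a_s$. Assume that $\sigma\equiv\sum_j(1-\cos\epsilon_j)\le\theta/5$. Then $A_0$ has a mode with*

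$$|1-\mu|\ge\sin\theta-\sigma,\qquad\ln\frac1{|\mu|}\le\frac{\sigma}{2(1-\sigma)},\qquad|v_1|\ge\tfrac12\sin\epsilon_1,\qquad|v_j|\le\sin\epsilon_j .$$

*Moreover, $a_s^Tz=0$, and $1/2\le|t^Tz|\le1$ for every real unit vector $t\in a_s^\perp$.*

*Proof.* Write $a_j=a_{j-1}\cos\epsilon_j+t_j\sin\epsilon_j$ with a unit vector $t_j\perp a_{j-1}$. Let $R_j$ be the rotation about $a_{j-1}\times a_j$ that takes $a_{j-1}$ to $a_j$. For $r\in a_{j-1}^\perp$,

$$a_j^Tr=(t_j^Tr)\sin\epsilon_j,\qquad(I-a_ja_j^T)r=R_j\big(I-(1-\cos\epsilon_j)t_jt_j^T\big)r. \tag{4.2}$$

The restriction $R$ of $R_s\cdots R_1$ to the plane $a_s^\perp$ is parallel transport around the polygon. By the Gauss–Bonnet theorem, it is a rotation through $\pm\theta$ [7, section 4-5]. By (4.2), the restriction $T_0$ of a sweep to this plane satisfies

$$\|T_0-R\|_2\le\sigma,\qquad\det T_0=\prod_j\cos\epsilon_j\in[1-\sigma,1).$$

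Let $T_0z=\mu z$, where $\|z\|_2=1$ and ${\rm Im}\,\mu\ge0$. Expand $z=\alpha_+u_++\alpha_-u_-$ in orthonormal eigenvectors of $R$ for $e^{\pm i\theta}$. Then

$$|\alpha_+|^2|\mu-e^{i\theta}|^2+|\alpha_-|^2|\mu-e^{-i\theta}|^2\le\sigma^2 .$$

Since $|\mu-e^{-i\theta}|\ge\max\{|\mu-e^{i\theta}|,\sin\theta\}$, we get $|\mu-e^{i\theta}|\le\sigma$ and $|\alpha_-|\le\sigma/\sin\theta\le1/4$. Hence, ${\rm Im}\,\mu\ge\sin\theta-\sigma>0$ and $|\mu|^2=\det T_0$. This proves the bounds on $\mu$.

A real unit vector $t\in a_s^\perp$ has $|t^Tu_\pm|=1/\sqrt2$, so that $|t^Tz|\ge(\sqrt{15}-1)/(4\sqrt2)>1/2$. The bounds on $v$ follow from (4.2), because the residual norm never increases. □

For $q\ge216$, let $h=\lfloor\sqrt{q/6}\rfloor$, so that $h\ge6$ and $h^2\ge q/12$. Take an equilateral spherical triangle of area $\theta\le1$ and side $\ell$. L'Huilier's formula

$$\tan^2(\theta/4)=\tan(3\ell/4)\tan^3(\ell/4)\ge3(\ell/4)^4$$

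gives $\ell^2\le3\theta$. Divide each side into $h^2$ equal arcs. Then merge $h$ consecutive arcs of one side into a single arc, and number it first. Thus, $\epsilon_1=\ell/h$ and $\epsilon_j=\ell/h^2$ for $j\ge2$, so that

$$\sigma\le2\ell^2/h^2\le6\theta/h^2\le\theta/6.$$

Lemma 4.2 yields a mode with

$$s<q/2,\qquad\gamma=h/4,\qquad|1-\mu|\ge2\theta/3,\qquad\ln(1/|\mu|)\le72\theta/q. \tag{4.3}$$

### 4.3. Sharpness of the bounds.

THEOREM 4.3. *For all $2\le q\le n$, $\rho\ge1$, and $0<\eta\le1/3$,*

$$\frac1c\,\frac{q\ln(n\rho^2)}\eta\le n^*(n,q,\rho,\eta)\le c\,\frac{q\ln(n\rho^2)}\eta .$$

*If $\eta\to0$, $q\to\infty$, and $\ln q/\ln n\to0$, then, uniformly in $\rho\ge1$,*

$$n^*(n,q,\rho,\eta)=(1+o(1))\,\frac{q\ln(n\rho^2)}{2\pi\eta}.$$

*Proof.* Both upper bounds follow from Theorem 3.3 with $Q=q$.

For $q<1536^2$, the first lower bound follows from (4.1). For larger $q$, apply Lemma 4.1 to the mode (4.3) with $\theta=3\eta$, $P=2$, and $N=\lfloor n/q\rfloor\ge n/(2q)$. Then

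$$(\gamma\rho\sqrt N/2)^2\ge n\rho^2/1536\ge(n\rho^2)^{1/2},$$

and hence $n^*\ge q\ln(n\rho^2)/(864\eta)$.

For the leading constant, fix $P\ge2$ and put $\chi=\cos(\pi/(2P))$. Take a regular spherical $q$-gon of area $\theta=\eta/\chi^2$. Its diameter tends to zero, so its side $\epsilon$ asymptotically obeys the planar relation $\theta\sim(q\epsilon^2/4)\cot(\pi/q)$. Thus, $\sigma\sim q\epsilon^2/2\sim2\pi\theta/q$. Lemma 4.2 gives a mode with

$$\gamma=\tfrac12,\qquad|1-\mu|\ge(1-o(1))\theta,\qquad\ln(1/|\mu|)\le(1+o(1))\pi\theta/q .$$

Eventually $\chi|1-\mu|\ge\eta$, and Lemma 4.1 with $N=\lfloor n/(Pq)\rfloor$ gives

$$n^*\ge(\chi^2-o(1))\,\frac{q\ln(n\rho^2)}{2\pi\eta}.$$

Since $\chi\to1$ as $P\to\infty$, the claim follows. □

The lower bounds do not rely on rank deficiency. Append the rows of $\varepsilon D^{1/2}$ to $A$, and zeros to $b$. This gives an overdetermined problem of full column rank with the same $q$ and $\rho$. For small $\varepsilon>0$, the finitely many failures of (1.2) persist, since they are strict inequalities.

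Every symmetric positive definite system is a normal equation. Taking $q=n$ and $\rho=1$, we therefore obtain the following.

COROLLARY 4.4. *Let $n\ge2$ and $\eta\le1/3$. Over all symmetric positive definite systems of order at most $n$ with unit diagonal, the largest number of Gauss–Seidel sweeps from zero needed to meet* (1.2) *is of exact order $n\ln n/\eta$.*

By Theorem 3.4, symmetric Gauss–Seidel meets the same test on these systems within $O(\ln n/\eta)$ sweeps.

Finally, we show that Theorem 3.5 is sharp.

THEOREM 4.5. *Let $\omega=1$, $q\ge216$, and $\eta\le1/20$. There is a matrix with at most $q$ nonzero elements per row for which a standard Gaussian $b$ gives $\mathbf E\,n_{\rm in}\ge q/(c\eta)$ in the test* (1.2).

*Proof.* Take the mode (4.3) with $\theta=20\eta$, and put $\beta=|v_1|/|1-\mu|$. Let $A=I_2\otimes[a_s/\beta,\ A_0]$, and let $b_1,b_2\in\mathbf R^3$ be the two blocks of $b$.

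In block $l$, the first step sets the additional component to $\beta a_s^Tb_l$ and projects $b_l$ onto $a_s^\perp$. This component never changes again, since every sweep ends with a residual in $a_s^\perp$. Write the projection of $b_l$ as ${\rm Re}(\zeta_lz)$. The remaining components of the $k$th iterate in this block are ${\rm Re}(\zeta_lS_k(\mu)v)$.

By the last statement of Lemma 4.2, the real linear map $\zeta\mapsto{\rm Re}(\zeta z)$ has singular values in $[1/2,1]$. Hence, with probability at least $1/c$,

$$|\zeta_1-1|\le\tfrac14,\qquad|\zeta_2-i|\le\tfrac14,\qquad|a_s^Tb_1|\le1,\qquad|a_s^Tb_2|\le1 .$$

On this event, $\|x^{(k+1)}\|_\infty\le5\beta/2$ because $\gamma\ge1$, whereas

$$\|d^{(k)}\|_\infty\ge\big(1/\sqrt2-1/4\big)|\mu|^k|v_1|\ge6\eta\beta|\mu|^k .$$

The test thus fails as long as $|\mu|^k\ge1/2$. By (4.3), $n_{\rm in}\ge q\ln2/(1440\eta)$ on this event. □

## 5. Conclusions.

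We determined how many inner iterations the tuning rule of Morikuni and Hayami can select. For Gauss–Seidel sweeps from zero, $2\le q\le n$, and $\eta\le1/3$, the worst case is of order $q\ln(n\rho^2)/\eta$, however ill-conditioned or rank-deficient the problem is. For fixed $\eta$, a bounded number of nonzero elements per row, and normalized columns, both the tuning and each application of the tuned preconditioner therefore take $O(\ln n)$ sweeps.

The logarithm requires a special right-hand side, and it is absent on average for Gaussian ones. The factor $q$ comes from the rotation produced by a nonsymmetric sweep, and it is absent for symmetric sweeps. Our lower bounds concern $\omega=1$, and we have not determined whether the dependence on $\omega$ in Theorems 3.3 and 3.5 is optimal.
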